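# A Short Proof of Optimism for Safe Linear Bandits Under General Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the safe linear bandit problem, a learner maximizes an unknown linear reward while respecting an uncertain constraint in every round. Hutchinson, Zibaie, Pedarsani and Alizadeh showed that two algorithms, ROFUL and OptPess, are safe and have $\tilde{\mathcal O}(d\sqrt T)$ regret when the constraint set is a union of convex sets that share a neighborhood of the origin. Their proof constructs an explicit safe scaling, bounds the largest safe scaling from below in two ways, and analyzes each algorithm separately. We give a proof that needs none of these steps. It rests on one observation: an action that ROFUL rejects must have a wide confidence box. A single inequality then settles ROFUL, and it also settles OptPess, which maximizes the right-hand side of that inequality. The proof drops one hypothesis and improves the constant for ROFUL.

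**INDEX TERMS** Optimism, regret analysis, safe linear bandit.

## I. INTRODUCTION

In a stochastic linear bandit, a learner repeatedly selects a vector and observes a noisy linear reward, with the goal of competing with the best actions [1], [3]. The safe version of the problem adds an unknown constraint that no action may violate [2], [9]. This obstructs the usual optimistic analysis, because the learner may be unable to certify that the optimal action is safe.

Hutchinson et al. [8] overcame this obstruction for constraints $Ax_t\in\mathcal G_t$, where $A$ is unknown and $\mathcal G_t$ is an arbitrary union of convex sets that all contain a fixed cube around the origin. Their main result [8, Theorems 1 and 2] bounds the regret of ROFUL and OptPess in each round by a multiple of the confidence width at the played action. A standard summation then gives $\tilde{\mathcal O}(d\sqrt T)$ regret.

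In this paper, we give a shorter proof of that result for the same algorithms. ROFUL shrinks an optimistic action by a factor $\gamma$ until it is certified safe. For any larger factor $s$, the confidence box for the constraint value contains both a point outside $\mathcal G_t$ and a point deep inside $\mathcal G_t$, at depth at least a constant times $1-s$. The width of the box therefore bounds $1-\gamma$, which is the fraction of the optimal reward that shrinking can cost. The guarantees for both algorithms follow directly.

### A. RELATED WORK

We group the earlier proofs into (1) analyses of scaled confidence sets and (2) analyses of scaled actions, and then list (3) the standard tools that we use.

#### 1) SCALED CONFIDENCE SETS

The idea behind OptPess is to maximize an inflated upper confidence bound over certified actions. It comes from [11], with a Thompson sampling counterpart in [9] and a treatment of star-convex action sets in [10]. These works consider the largest certified scaling of the optimum and bound it from below by an explicit fraction. They then check that the inflation compensates for this fraction. The proof for general constraints in [8] follows the same plan.

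#### 2) SCALED ACTIONS

ROFUL was introduced in [7], adapted to online convex optimization in [6], and extended to the present setting in [8], which is the closest work to ours. The inequality in our Lemma 2 is one of the conclusions of [8, Lemma 2]. We prove it differently and do not need the other conclusions.

Splitting the regret of a scaled action with weights $\gamma$ and $1-\gamma$ is also not new. Gangrade and Saligrama [5] do this for Thompson sampling under linear constraints, and [12] carries their scaling approach to quantum bandits. Our contributions are the argument through rejected actions and the deduction of the OptPess guarantee from the ROFUL inequality. Section V-C gives a step-by-step comparison.

#### 3) STANDARD TOOLS

The fact that shrinking a convex set creates a margin was used by Flaxman et al. [4], and was applied to safe bandits in [7]. The least-squares confidence bound and the elliptic potential argument are from [1]; see also [3]. The confidence bound is the only result that we quote without proof. It is also quoted in [8], and it plays no part in the proofs of Theorems 1 and 2, which are deterministic.

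### B. PAPER ORGANIZATION

Sections II and III state the problem and the assumptions. Section IV collects the definitions, and Section V contains the proof. The Appendix gives two standard calculations and corrects some constants printed in [8].

### C. NOTATION

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_M=\sqrt{x^\top Mx}$. The closed unit balls of $\|\cdot\|$ and $\|\cdot\|_\infty$ are $\mathbb B$ and $\mathbb B_\infty$. Distances and diameters in $\mathbb R^n$ are measured in $\|\cdot\|_\infty$.

## II. PROBLEM SETUP

The setting is that of [8]. The parameters $\theta\in\mathbb R^d$ and $A\in\mathbb R^{n\times d}$ are unknown. At round $t\in[T]$, the learner is shown sets $\mathcal X_t\subseteq\mathbb R^d$ and $\mathcal G_t\subseteq\mathbb R^n$, plays $x_t\in\mathcal X_t$, and sees
$$y_t=\theta^\top x_t+\epsilon_t,\qquad z_t=Ax_t+\eta_t .$$
The feasible set is $\mathcal Y_t:=\{x\in\mathcal X_t:Ax\in\mathcal G_t\}$, and $x_t^\star$ denotes a maximizer of $\theta^\top x$ over $\mathcal Y_t$. With high probability, the learner must play $x_t\in\mathcal Y_t$ in every round and have small regret
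$$R_T:=\sum_{t=1}^T\theta^\top(x_t^\star-x_t).$$

## III. ASSUMPTIONS

We use the assumptions of [8], except that we omit its requirement $\bar r\le DS_A$. Each assumption applies to every $t\in[T]$.

*Assumption 1 (Boundedness):* The set $\mathcal X_t$ is closed. There are known $D,S_\theta,S_A>0$ such that $\mathcal X_t\subseteq D\mathbb B$, $\|\theta\|\le S_\theta$, and each row of $A$ has norm at most $S_A$.

*Assumption 2 (Noise):* Given the past and $x_t$, the noise $\epsilon_t$ is $\sigma_r$-subgaussian and each coordinate of $\eta_t$ is $\sigma_c$-subgaussian. Here $\xi$ is $\sigma$-subgaussian if $\mathbb E\,e^{a\xi}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

*Assumption 3 (Star-Convexity):* We have $\mathbf 0\in\mathcal X_t$, and $s\mathcal X_t\subseteq\mathcal X_t$ for all $s\in[0,1]$.

*Assumption 4 (Union of Convex Sets):* The set $\mathcal G_t$ is closed. It is the union of a nonempty, possibly infinite, family of convex sets that each contain $\bar r\mathbb B_\infty$, where $\bar r>0$ is known and does not depend on $t$.

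Every $u\in\mathcal G_t$ thus lies in a convex subset of $\mathcal G_t$ that contains $\bar r\mathbb B_\infty$. Hence
$$su+(1-s)\bar r\,\mathbb B_\infty\subseteq\mathcal G_t\qquad\text{for all }u\in\mathcal G_t,\ s\in[0,1]. \tag{1}$$

## IV. PRELIMINARIES

This section recalls the confidence bounds (Section IV-A), the pessimistic and optimistic sets (Section IV-B), and the property to be proved (Section IV-C).

### A. CONFIDENCE BOUNDS

For $\lambda>0$, define
$$V_t:=\lambda I+\sum_{k<t}x_kx_k^\top,\qquad \hat\theta_t:=V_t^{-1}\sum_{k<t}x_ky_k,\qquad \hat A_t^\top:=V_t^{-1}\sum_{k<t}x_kz_k^\top .$$
Let $\beta_t^\theta$ and $\beta_t^A$ be any positive nondecreasing sequences of radii. The *upper confidence bound* and the *confidence box* of an action $x$ are
$$U_t(x):=\hat\theta_t^\top x+\beta_t^\theta\|x\|_{V_t^{-1}},\qquad \mathcal C_t(x):=\hat A_tx+\beta_t^A\|x\|_{V_t^{-1}}\mathbb B_\infty .$$
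The box has diameter $2\beta_t^A\|x\|_{V_t^{-1}}$. For $s\ge0$, we have $U_t(sx)=sU_t(x)$ and $\mathcal C_t(sx)=s\,\mathcal C_t(x)$.

Let $\mathcal E$ be the event that, for all $t\in[T]$ and $x\in\mathbb R^d$,
$$Ax\in\mathcal C_t(x),\qquad \theta^\top x\le U_t(x)\le\theta^\top x+2\beta_t^\theta\|x\|_{V_t^{-1}}. \tag{2}$$

*Lemma 1 (From Theorem 2 in [1]):* Fix $\delta\in(0,1)$, and let
$$L_t:=\max(d,2)\log\frac{(n+1)\,(1+(t-1)D^2/\lambda)}{\delta}.$$
If $\beta_t^\theta=\sigma_r\sqrt{L_t}+\sqrt\lambda S_\theta$ and $\beta_t^A=\sigma_c\sqrt{L_t}+\sqrt\lambda S_A$, then $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof:* See Appendix A. ■

These are the radii of [8] when $d\ge2$. The maximum makes the derivation valid for $d=1$ as well.

### B. PESSIMISTIC AND OPTIMISTIC SETS

With $\nu:=\bar r/S_A$, the pessimistic and optimistic sets are
$$\mathcal Y_t^p:=\{x\in\mathcal X_t:\mathcal C_t(x)\subseteq\mathcal G_t\}\cup(\mathcal X_t\cap\nu\mathbb B),\qquad \mathcal Y_t^o:=\{x\in\mathcal X_t:\mathcal C_t(x)\cap\mathcal G_t\ne\emptyset\}.$$
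Both contain $\mathbf 0$. Both are compact, because $\mathcal X_t$ is compact, $\mathcal G_t$ is closed, and the center and radius of the box are continuous in $x$. All maxima below are therefore attained, and ties may be broken arbitrarily.

If $\|x\|\le\nu$, then $Ax\in\bar r\mathbb B_\infty\subseteq\mathcal G_t$. Together with (2), this shows that under $\mathcal E$,
$$\mathcal Y_t^p\subseteq\mathcal Y_t\subseteq\mathcal Y_t^o. \tag{3}$$

### C. OPTIMISTIC ALGORITHMS

*Definition 1 (Optimistic Algorithm [8]):* Consider an algorithm that computes $x_t$ from $\mathcal J_t:=(\mathcal G_t,\mathcal X_t,\hat A_t,\hat\theta_t,V_t,\beta_t^A,\beta_t^\theta)$. It is *optimistic* with constants $K_A,K_\theta\ge0$ if it always returns $x_t\in\mathcal Y_t^p$ and, under $\mathcal E$,
$$\theta^\top x_t^\star\le\theta^\top x_t+(K_A\beta_t^A+K_\theta\beta_t^\theta)\|x_t\|_{V_t^{-1}}\qquad\text{for all }t\in[T]. \tag{4}$$

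By (3), such an algorithm is safe under $\mathcal E$. Summing (4) bounds its regret.

*Proposition 1:* If $\lambda\ge D^2$, then under $\mathcal E$ every optimistic algorithm satisfies
$$R_T\le(K_A\beta_T^A+K_\theta\beta_T^\theta)\sqrt{2dT\log\Big(1+\frac{TD^2}{\lambda d}\Big)} .$$

*Proof:* See Appendix B. ■

## V. OPTIMISTIC ALGORITHMS

We prove that ROFUL is optimistic in Section V-A and deduce the same for OptPess in Section V-B. Section V-C compares the argument with earlier ones.

### A. ROFUL

ROFUL selects the most promising point of the optimistic set and plays the largest fraction of it that lies in the pessimistic set.

> **Algorithm 1: ROFUL** [7], [8]. Input: $\mathcal J_t$.
> 1. Choose $\tilde x_t\in\arg\max_{x\in\mathcal Y_t^o}U_t(x)$.
> 2. Set $\gamma_t=\max\{s\in[0,1]:s\tilde x_t\in\mathcal Y_t^p\}$.
> 3. Return $x_t=\gamma_t\tilde x_t$.

*Theorem 1:* ROFUL is optimistic with $K_A=2DS_\theta/\bar r$ and $K_\theta=2$.

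The proof uses the following lemma, which says that ROFUL shrinks substantially only when the box at the played action is wide.

*Lemma 2:* For every input $\mathcal J_t$, the output of ROFUL satisfies
$$(1-\gamma_t)\,\bar r\le2\beta_t^A\|x_t\|_{V_t^{-1}} .$$

*Proof:* We may assume that $\gamma_t<1$. Since $\tilde x_t\in\mathcal Y_t^o$, there is a point $u\in\mathcal C_t(\tilde x_t)\cap\mathcal G_t$. For $s\in(\gamma_t,1]$, the action $s\tilde x_t$ lies in $\mathcal X_t$ but not in $\mathcal Y_t^p$, so its box $s\,\mathcal C_t(\tilde x_t)$ contains a point outside $\mathcal G_t$. The same box contains $su$, and by (1) these two points are more than $(1-s)\bar r$ apart. Its diameter therefore satisfies $2\beta_t^A\|s\tilde x_t\|_{V_t^{-1}}>(1-s)\bar r$. Now let $s\downarrow\gamma_t$. ■

*Proof of Theorem 1:* By construction, $x_t\in\mathcal Y_t^p$. Under $\mathcal E$, (3) gives $x_t^\star\in\mathcal Y_t^o$, so $\theta^\top x_t^\star\le U_t(x_t^\star)\le U_t(\tilde x_t)$. We also have $\theta^\top x_t^\star\le DS_\theta$. Averaging these two bounds with weights $\gamma_t$ and $1-\gamma_t$, and applying Lemma 2, gives
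$$\theta^\top x_t^\star\ \le\ \gamma_tU_t(\tilde x_t)+(1-\gamma_t)DS_\theta\ \le\ U_t(x_t)+\frac{2DS_\theta}{\bar r}\beta_t^A\|x_t\|_{V_t^{-1}}. \tag{5}$$
The upper bound on $U_t$ in (2) now yields (4). ■

### B. OPTPESS

OptPess maximizes the right-hand side of (5) over the pessimistic set.

> **Algorithm 2: OptPess** [8]. Input: $\mathcal J_t$.
>
> Return $x_t\in\arg\max_{x\in\mathcal Y_t^p}\Big(U_t(x)+\frac{2DS_\theta}{\bar r}\beta_t^A\|x\|_{V_t^{-1}}\Big)$.

*Theorem 2:* OptPess is optimistic with $K_A=2DS_\theta/\bar r$ and $K_\theta=2$.

*Proof:* Inequality (5) holds for any input $\mathcal J_t$ that satisfies (2), regardless of how the earlier actions were chosen. Under $\mathcal E$, the point that ROFUL would return on the input of OptPess thus lies in $\mathcal Y_t^p$ and has objective value at least $\theta^\top x_t^\star$. The same is then true of the maximizer $x_t$, and (2) yields (4). ■

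Combining the two theorems with Lemma 1, (3) and Proposition 1 gives the final guarantee.

*Corollary 1:* Let Assumptions 1–4 hold, let $\lambda\ge D^2$, and use the radii of Lemma 1. For either algorithm, with probability at least $1-\delta$, we have $Ax_t\in\mathcal G_t$ for all $t\in[T]$ and
$$R_T\le2\Big(\beta_T^\theta+\frac{DS_\theta}{\bar r}\beta_T^A\Big)\sqrt{2dT\log\Big(1+\frac{TD^2}{\lambda d}\Big)}=\tilde{\mathcal O}(d\sqrt T).$$

### C. COMPARISON WITH EARLIER PROOFS

Table 1 lists the steps of the proof in [8] and what becomes of each. Importing the weighted split of [5] into that proof would dispose of steps 3 and 4, but would leave steps 1, 2 and 5. Looking at rejected actions removes steps 1 and 2, since no safe scaling has to be constructed. Using the output of ROFUL as the comparison point removes step 5.

**TABLE 1.** The steps of [8] and their counterparts here.

| Step | Proof in [8] | This proof |
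|---|---|---|
| 1 | Introduce the scaling $\bar r/(\bar r+2\beta_t^A\lVert x\rVert_{V_t^{-1}})$ and certify it by a chain of set inclusions | Compare two points of one box |
| 2 | Rearrange to move the width from $\tilde x_t$ to $x_t$ | Not needed |
| 3 | Prove $\gamma_t\ge\bar r/(DS_A)$ from the ball $\nu\mathbb B$ and $\nu\le D$ | Not needed |
| 4 | Split the regret at $\tilde x_t$ and bound two terms, dividing by $\gamma_t$ in one | Inequality (5) |
| 5 | For OptPess, scale $x_t^\star$ and check that the bonus cancels the scaling | Reuse (5) |

Nothing is lost in the constants. The calculations in [8] give $K_A=2DS_\theta/\bar r$ for both algorithms, with $K_\theta=2DS_A/\bar r$ for ROFUL and $K_\theta=2$ for OptPess. Theorem 2 matches these values. Theorem 1 improves $K_\theta$ by the factor $DS_A/\bar r$, which is at least $1$ under the assumptions of [8].

*Remark 1 (Printed Constants):* The theorem statements in [8] interchange $S_A$ and $S_\theta$ relative to the calculations there. With a common bound $S_A=S_\theta$ this makes no difference, and our theorems imply the printed ones. Also, [8, Proposition 1] omits $D^2$ from the logarithm, which is harmless when $D\le1$. Appendix C shows that both corrections are necessary in general.

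*Remark 2 (Sets With Cusps):* Suppose that (1) holds only with $(1-s)^p$ in place of $1-s$, for some $p>1$. The proof of Lemma 2 then gives $(1-\gamma_t)^p\bar r\le2\beta_t^A\|x_t\|_{V_t^{-1}}$. By the first inequality in (5), under $\mathcal E$ the regret of ROFUL in round $t$ is at most
$$2\beta_t^\theta\|x_t\|_{V_t^{-1}}+DS_\theta\big(2\beta_t^A\|x_t\|_{V_t^{-1}}/\bar r\big)^{1/p}.$$
Appendix B and Jensen's inequality then give $R_T=\tilde{\mathcal O}(d\sqrt T+d^{1/p}T^{1-1/(2p)})$.

## VI. CONCLUSION

We have shown that the guarantees for ROFUL and OptPess under general constraints follow from the single inequality (5). Its only geometric input is that the confidence box of a rejected action reaches from deep inside the constraint set to its exterior. The same argument gives sublinear regret for ROFUL under the weaker condition of Remark 2. We have not determined whether that rate is optimal.

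## APPENDIX

### A. PROOF OF LEMMA 1

We use Theorem 2 of [1] in the following form. Let $(\mathcal F_t)$ be a filtration, and let $x_t$ be $\mathcal F_t$-measurable. Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and $\sigma$-subgaussian given $\mathcal F_t$. For a fixed $\phi$ with $\|\phi\|\le S$, put $\hat\phi_t=V_t^{-1}\sum_{k<t}x_k(\phi^\top x_k+\xi_k)$. Then, with probability at least $1-\delta'$, for all $t$,
$$\|\hat\phi_t-\phi\|_{V_t}\le\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda\,S. \tag{6}$$

The AM–GM inequality for the eigenvalues of $V_t$ gives
$$\log\det(V_t/\lambda)\le d\log\Big(1+\frac{(t-1)D^2}{\lambda d}\Big). \tag{7}$$
For $\delta'=\delta/(n+1)$, the right-hand side of (6) is therefore at most $\sigma\sqrt{L_t}+\sqrt\lambda S$. Apply (6) to $\theta$ and to the $n$ rows of $A$, and take a union bound. Then (2) follows from $|(\hat\phi_t-\phi)^\top x|\le\|\hat\phi_t-\phi\|_{V_t}\|x\|_{V_t^{-1}}$. ■

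### B. PROOF OF PROPOSITION 1

This is the elliptic potential argument of [1], [3]. Put $w_t=\|x_t\|_{V_t^{-1}}$. Then $w_t^2\le D^2/\lambda\le1$ and $\det V_{t+1}=(1+w_t^2)\det V_t$. Since $a\le2\log(1+a)$ on $[0,1]$, Cauchy–Schwarz and (7) give
$$\Big(\sum_{t=1}^Tw_t\Big)^2\le T\sum_{t=1}^Tw_t^2\le2T\log\det(V_{T+1}/\lambda)\le2dT\log\Big(1+\frac{TD^2}{\lambda d}\Big).$$
Sum (4) over $t$ and use that the radii are nondecreasing. ■

### C. THE CONSTANTS PRINTED IN [8]

The following examples justify Remark 1 and are not used elsewhere. They satisfy all the assumptions of [8], and they work with either $d$ or $\max(d,2)$ in the radii.

*The subscripts.* Take $d=n=1$, $D=\lambda=\bar r=1$, $\mathcal X_t=[0,1]$ and $\mathcal G_t=[-1,1]$. Let $A=1$, $S_A=2$, $\theta=S_\theta=5$, $\sigma_c=1$ and $\sigma_r=1/20$, and let the noise be identically zero. Then $x_t^\star=1$, $\hat A_t=1-1/V_t$ and $\hat\theta_t=5\hat A_t$, and $\mathcal E$ always holds.

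Both objectives are strictly increasing in $x$, so both algorithms play the largest point of $\mathcal Y_t^p$. With $b_t=\beta_t^A/\sqrt{V_t}$, this point is
$$x_t=\max\Big(\frac12,\ \frac1{1+b_t-1/V_t}\Big).$$
It follows that $V_t\ge t/4$, so $b_t\to0$ and $1/V_t=o(b_t)$. The regret in round $t$ is thus $5(1-x_t)=(5+o(1))b_t$.

The printed constants are $K_A=4$, with $K_\theta=10$ for ROFUL and $K_\theta=2$ for OptPess. Since $\beta_t^\theta/\beta_t^A\to1/20$, inequality (4) would bound this regret by $(4.5+o(1))b_t$. This fails for large $t$.

*The logarithm.* In the same example, take $T=1$ and $D\ge1$. Set $\mathcal X_1=[0,D]$ and $\lambda=D^2$, and divide $A,S_A,\theta,S_\theta$ by $D$. Both algorithms play $x_1=D/2$, so $R_1=5/2$. The radii and the constants $K_A,K_\theta$ do not depend on $D$. A regret bound with $\log(1+T/(\lambda d))$ in place of $\log(1+TD^2/(\lambda d))$ would therefore tend to zero as $D\to\infty$, which is impossible.

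## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Adv. Neural Inf. Process. Syst.*, vol. 24, 2011, pp. 2312–2320.

[2] S. Amani, M. Alizadeh, and C. Thrampoulidis, "Linear stochastic bandits under safety constraints," in *Adv. Neural Inf. Process. Syst.*, vol. 32, 2019.

[3] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. Conf. Learn. Theory*, 2008, pp. 355–366.

[4] A. D. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2005, pp. 385–394.

[5] A. Gangrade and V. Saligrama, "Constrained linear Thompson sampling," arXiv:2503.02043, 2025.

[6] S. Hutchinson, T. Chen, and M. Alizadeh, "Optimistic safety for online convex optimization with unknown linear constraints," arXiv:2403.05786, 2024.

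[7] S. Hutchinson, B. Turan, and M. Alizadeh, "Directional optimism for safe linear bandits," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2024, pp. 658–666.

[8] S. Hutchinson, A. Zibaie, R. Pedarsani, and M. Alizadeh, "Optimistic algorithms for safe linear bandits under general constraints," *IEEE Open J. Control Syst.*, 2025, doi: 10.1109/OJCSYS.2025.3558118.

[9] A. Moradipari, S. Amani, M. Alizadeh, and C. Thrampoulidis, "Safe linear Thompson sampling with side information," *IEEE Trans. Signal Process.*, vol. 69, pp. 3755–3767, 2021.

[10] A. Pacchiano, M. Ghavamzadeh, and P. Bartlett, "Contextual bandits with stage-wise constraints," *J. Mach. Learn. Res.*, vol. 26, 2025.

[11] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, "Stochastic bandits with linear constraints," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2021, pp. 2827–2835.

[12] R. Zhang, J. Wu, and G. Lin, "Safe quantum stochastic linear bandits," arXiv:2611.29904, 2026.
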